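# Sharp space bounds for finding frequent items over general update streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the space needed to find $F_2$-based frequent items over general update streams. The parameters are the domain size $n$, the threshold $\epsilon\le 1/4$, the gap $\phi\le\epsilon/2$, the failure probability $\delta\le 1/3$ and a bound $M\ge n$ on $F_1$. If $\epsilon,\delta\to0$ and $\log\frac1{\phi\delta}=o(\log n)$, we show that

$$(1+o(1))\,\max\Big\{\frac{2\ln n}{\epsilon},\ \frac{32\,\epsilon}{\phi^2}\ln\frac1{\epsilon\delta}\Big\}\,\log_2 M$$

bits are necessary and sufficient. A sketch with $O(\log n)$ update time and retrieval time nearly linear in $1/\epsilon$ comes within any fixed factor $1+\gamma$ of this bound. For arbitrary $\epsilon,\phi,\delta$ in the above ranges, the space is $\Theta(m\log M)$ bits with $m=\Theta(\epsilon^{-1}\log n+\epsilon\phi^{-2}\log\frac1{\epsilon\delta})$, provided $M\ge n^{12}$ and $m$ is at most a small constant times $n$. The lower bounds hold for all one-pass algorithms.

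## 1 Introduction

Applications that watch high-volume data often ask which items have changed the most. A network monitor, for instance, may subtract yesterday's traffic from today's and look for addresses with a large difference. The result is a *general* stream, in which frequencies can have either sign. The monitor keeps a small summary of the stream, and the memory that this summary needs is the basic cost of the task.

Ganguly, Singh and Shankar [11] adapted the dyadic intervals technique to $F_2$-based frequent items over general streams. The ExpanderSketch [17] later reached the optimal order of space when the gap is proportional to the threshold and the failure probability is inverse polynomial. In this paper, we find the optimal order as a joint function of threshold, gap and failure probability. For small thresholds and failure probabilities, under the conditions listed below, we also find the leading constant.

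**Data Streaming Model.** A stream is a sequence of records $(pos,i,\Delta)$ with $i\in[1,n]$ and $\Delta\in\mathbb Z$. The frequency $f_i$ is the sum of the values $\Delta$ in the records for $i$. We write $F_1=\sum_i|f_i|$ and $F_2=\sum_i f_i^2$, and assume $f\ne0$ at the time of the query.

**Conventions.** (a) A bound $M\ge n$ is known such that $F_1\le M$ at all times. (b) A *counter* holds an integer in $[-M,M]$ in at most $\log M+3$ bits, where $\log=\log_2$. A *word* has $O(\log M)$ bits, and arithmetic on words takes unit time. (c) Space is the number of bits kept between records. Our algorithms pay for their random bits, whereas our lower bounds allow them for free. (d) Throughout, $0<\epsilon\le\frac14$, $0<\phi\le\frac\epsilon2$ and $0<\delta\le\frac13$. (e) $\|\cdot\|$ is the Euclidean norm.

**Problem definition.** Call $i$ *frequent* if $f_i^2\ge\epsilon F_2$, and *forbidden* if $f_i^2<(\epsilon-\phi)F_2$. The problem $\mathrm{ApproxFreq}_2(\epsilon,\phi)$ of [11] is to return, with probability at least $1-\delta$, a set containing every frequent item and no forbidden item. Let $S^*$ be the least space of a one-pass algorithm for it. Put

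$$L=\ln\frac1{\epsilon\delta},\qquad L_n=\ln\frac n\delta,\qquad g=\sqrt\epsilon-\sqrt{\epsilon-\phi},$$

$$m_1=\frac2\epsilon\big(\sqrt{L_n}+\sqrt L\big)^2,\qquad m_2=\frac{8L}{g^2},\qquad m=\max\{m_1,m_2\}.$$

The term $m_1$ pays for identifying the frequent items, and $m_2$ pays for separating them from items just below the gap. Since $\frac{\phi}{2\sqrt\epsilon}\le g\le\frac\phi{\sqrt\epsilon}$, we have $m=\Theta(\epsilon^{-1}\log n+\epsilon\phi^{-2}L)$.

**Contributions.** Our results are collected in Theorem 4.

1. If $m$ is at most a small constant times $n$ and $M\ge n^{12}$, then $S^*=\Theta(m\log M)$. This includes super-polynomially small $\delta$. The new part is the lower bound.
2. If $\epsilon,\delta\to0$ and $m=o(n)$, then $S^*=(1+o(1))\,m\log M$, provided that either $\log\frac1{\phi\delta}=o(\log n)$ or $\log n=o(\log M)$.
3. In the first of these two cases, $(1+\gamma)m\log M$ bits suffice for any fixed $\gamma>0$, with update time $O(\log n)$ and retrieval time $O(\epsilon^{-1}(\log n+\log^{O(1)}\frac1{\phi\delta}))$.

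To our knowledge, the leading constant was not previously known in any range, even without a bound on retrieval time.

## 2 Review

In this section, we recall the closest earlier results and state the tools that we use.

### 2.1 Review: finding approximate frequent items

*Algorithms.* The variational deltoids of [6] use $\phi^{-2}$ times polylogarithmic space. Theorem 1 of [11] states a space bound of

$$O\Big(\frac1\phi\,\log\frac{\phi n}{\log(\phi n)}\,\log\frac1{\phi\delta}\,\log\log(\phi n)\,\log F_1\Big)$$

bits. That theorem has to be read with $\phi=\Theta(\epsilon)$, as explained in Section 6.

The CountSketch [5], together with an estimate of $F_2$, solves the problem with $O(\epsilon\phi^{-2}\log\frac n\delta)$ counters and a scan of the domain. The ExpanderSketch of Larsen, Nelson, Nguyen and Thorup [17] removes the scan. Using one sketch to list candidates and another to verify them gives $O(m)$ words with an unspecified constant, and we do not regard this order of growth as new. Bhattacharyya, Dey and Woodruff [2] separated threshold from gap in this way, using hashed item names, and obtained tight bounds for $F_1$ on insert-only streams.

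*Lower bounds.* For $\phi=\Theta(\epsilon)$, constant $\delta$ and $M=\mathrm{poly}(n)$, the bound $\Omega(\epsilon^{-1}\log^2n)$ is due to Jowhari, Sağlam and Tardos [15]; see also [9]. Kamath, Price and Woodruff [16] prove $\Omega(\min\{\sqrt{n/\epsilon},\,\epsilon^{-1}\log\frac1\delta\})$ bits, even for insert-only streams. On general streams, our bound gains a factor $\log M$ on the second term.

Reductions from streaming algorithms to linear sketches are given in [18] and, for streams of polynomial length, in [14]. We argue directly, since we need both the constant and very small $\delta$. Gaussian noise is a standard hard instance for sparse recovery [20], and $m_1$ has the form of the threshold for exact support recovery in Gaussian noise [3]. Bounds on the Fisher information held by a finite message appear in [1, 22].

### 2.2 Review: building blocks

**CountSketch [5].** A row has $b$ counters, a universal hash function $h$ and pairwise independent signs $\xi$. The record $(pos,i,\Delta)$ adds $\xi(i)\Delta$ to counter $h(i)$. The *sample* of $i$ is $\xi(i)$ times that counter. It has mean $f_i$ and variance at most $F_2/b$. Different rows are independent.

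**Fast-AMS [21].** With $O(\kappa^{-2}\log\frac1\delta)$ words and $O(\log\frac1\delta)$ time per update or query, one obtains $\hat F$ such that $\|f\|\le\hat F\le(1+\kappa)\|f\|$ with probability $1-\delta/8$.

**ExpanderSketch [17].** Over a domain of size $U\le n$, this structure uses $O(\epsilon^{-1}\log U)$ words and $O(\log U)$ update time. In time $O(\epsilon^{-1}\log^{O(1)}U)$ it returns $O(1/\epsilon)$ items. With probability $1-1/U$, these include every $i$ with $f_i^2\ge\frac\epsilon2F_2$.

**Codes [13].** Guruswami and Indyk give codes of rate arbitrarily close to 1 over a constant-size alphabet, which are encoded, and decoded from a constant fraction of errors, in linear time. Regrouping the bits of a codeword gives the following. For every $\gamma>0$ there is $\varrho>0$ such that, for every constant $q$ and all large $n$, there is a map

$$\mathrm{enc}:[1,n]\to[1,2^q]^R,\qquad \log n\le Rq\le(1+\gamma)\log n,$$

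which can be computed, and inverted in the presence of $\varrho R$ wrong symbols, in time $O(\log n)$. Its description takes $O(\log n)$ words. (Block lengths missing from the family are handled by cutting the message into boundedly many pieces.)

## 3 Algorithm Countsketch Filter

In this section, we replace the median of the CountSketch by a test whose two error exponents are those of Gaussian noise. Fix $0<\gamma\le\frac1{10}$, assume $m\le n$, and put

$$c=\ln\frac{100}{\gamma^2},\qquad m'=\frac{(1+\gamma)^3(1+c/L)}{(1-\gamma)(1-3\gamma)^2}\,m .$$

The data structure is a CountSketch with $s=\lceil8(L_n+c)/\gamma\rceil$ rows of $b=\lceil m'/s\rceil$ counters, and an independent Fast-AMS structure with $\kappa=\gamma g/\sqrt\epsilon$.

At retrieval, all samples are divided by $\hat F$. They are then samples of $z=f/\hat F$. When $\hat F$ is accurate, we have $\|z\|\le1$ and

$$|z_i|\ge\sqrt\epsilon-\gamma g\ \text{ for frequent } i,\qquad |z_i|<\sqrt\epsilon-g\ \text{ for forbidden } i. \tag{1}$$

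Call $i$ *large* if $|z_i|>\gamma\sqrt\epsilon$. There are at most $1/(\gamma^2\epsilon)$ large items, and at most $1/\epsilon$ frequent items.

*The test.* The procedure $\mathrm{Test}(\mu_0,\mu_1,\ell_0,\ell_1)$ takes samples $y_1,\dots,y_k$ with variance bound $B=(1+\gamma)/b$. Let

$$D=\mu_1-\mu_0,\quad \zeta=\frac{D^2}{B+D^2},\quad \alpha=\frac{\sqrt{\ell_0}}{\sqrt{\ell_0}+\sqrt{\ell_1}},\quad \beta=1-\alpha,$$

$$p_0(x)=1+\alpha x+\frac{\alpha(1+\alpha)}6x^2,\qquad p_1(x)=1-\beta x+\frac{\beta(1+\beta)}6x^2 .$$

Both polynomials are positive. Define $\psi(x)=\frac1\alpha\ln p_0(x)$ for $x\ge0$, and $\psi(x)=-\frac1\beta\ln p_1(x)$ for $x<0$. With $x_j=\frac\zeta D(y_j-\mu_0-\alpha D)$, the test accepts if

$$\Psi=\sum_{j=1}^k\psi(x_j)\ \ge\ \frac{k\zeta(\beta-\alpha)}6 .$$

The sum $\Psi$ is computed from two floating-point products and two logarithms, to within additive error 1, in time $O(k)$.

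For $\alpha=\frac12$, the function $\psi$ is a rescaling of Catoni's influence function [4]. We need the asymmetric form because $\ell_0$ and $\ell_1$ differ. Its limiting case is an inequality used by Delyon [8], and related bounds on divergences under moment constraints are due to Nishiyama [19].

*The filter.* We use two instances of the test:

$$\text{A}=\mathrm{Test}\big(\gamma\sqrt\epsilon,\ (1-\gamma)\sqrt\epsilon,\ L_n+c,\ L+c\big),$$

$$\text{B}=\mathrm{Test}\big(\sqrt\epsilon-g+\gamma g,\ \sqrt\epsilon-2\gamma g,\ L+c,\ L+c\big).$$

An item *passes* if, for some sign $\omega\in\{-1,1\}$, both tests accept its $s$ samples multiplied by $\omega$. The algorithm returns the candidates that pass. The candidates are either all of $[1,n]$, or the items listed by $\lceil\log(8/\delta)/\log n\rceil$ independent copies of the ExpanderSketch.

### 3.1 Analysis

**Lemma 1.** *Let $y_1,\dots,y_k$ be independent with variances at most $B$. Let $\Gamma=2(\sqrt{\ell_0}+\sqrt{\ell_1})^2$, and suppose that*

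$$k\ge\frac\Gamma\gamma\qquad\text{and}\qquad kb\ge\frac{(1+\gamma)\Gamma}{(1-\gamma)D^2}. \tag{2}$$

*If all means are at most $\mu_0$, the test accepts with probability at most $e^{1-\ell_0}$. If all means are at least $\mu_1$, it rejects with probability at most $e^{1-\ell_1}$.*

*Proof.* Direct calculation using $\alpha+\beta=1$ gives

$$\frac{d}{dx}\Big(\frac{\ln p_0(x)}\alpha+\frac{\ln p_1(x)}\beta\Big)=\frac{(1+\alpha)(1+\beta)\,x^3}{18\,p_0(x)p_1(x)} .$$

The function in parentheses vanishes at $0$, so it is non-negative. Hence $e^{\alpha\psi}\le p_0$ and $e^{-\beta\psi}\le p_1$ everywhere. Since $\psi$ is increasing, we may shift the samples so that their means equal $\mu_0$ in the first case and $\mu_1$ in the second. In both cases, $\mathsf E[x_j^2]\le\frac{\zeta^2}{D^2}(B+D^2)=\zeta$.

In the first case $\mathsf E[x_j]=-\alpha\zeta$. By Markov's inequality for $e^{\alpha\Psi}$, the probability that $\Psi$ reaches the threshold is at most

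$$\exp\Big(k\zeta\Big(-\alpha^2+\frac{\alpha(1+\alpha)}6-\frac{\alpha(\beta-\alpha)}6\Big)\Big)=e^{-k\zeta\alpha^2/2}.$$

In the second case $\mathsf E[x_j]=\beta\zeta$, and the same argument for $e^{-\beta\Psi}$ gives $e^{-k\zeta\beta^2/2}$.

By (2), $k=\gamma k+(1-\gamma)k\ge\Gamma+\Gamma B/D^2=\Gamma/\zeta$. The two bounds are therefore at most $e^{-\ell_0}$ and $e^{-\ell_1}$. An additive error of 1 in $\Psi$ costs a factor of at most $e$. ∎

**Lemma 2.** *With probability at least $1-\delta/2$, every frequent item passes and no forbidden item passes.*

*Proof.* Condition on an accurate $\hat F$. Since $n\ge m\ge1/\epsilon$, we have $L_n\ge L$. Test A has $\Gamma\le(1+c/L)\epsilon m_1$ and $D=(1-2\gamma)\sqrt\epsilon$. Test B has $\Gamma=(1+c/L)g^2m_2$ and $D=(1-3\gamma)g$. In both tests $\Gamma\le8(L_n+c)$. Thus (2) holds with $k=s$.

By (1) and Lemma 1, a frequent item fails with probability at most $2e^{1-c}\epsilon\delta$. An item that is not large is accepted by A, for some sign, with probability at most $2e^{1-c}\delta/n$. A large forbidden item is accepted by B, for some sign, with probability at most $2e^{1-c}\epsilon\delta$. The total is at most $6e^{1-c}\delta/\gamma^2<\delta/4$. Adding $\delta/8$ for $\hat F$ proves the lemma. ∎

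**Theorem 1.** *Let $m\le n$. The algorithm* Countsketch Filter *solves $\mathrm{ApproxFreq}_2(\epsilon,\phi)$ with probability $1-\delta$ with either of the following sets of characteristics. The second holds for every $\gamma>0$ and all $\epsilon\le\epsilon_0(\gamma)$.*

| | with ExpanderSketch | with a scan |
|---|---|---|
| *Space* | $O(m\log M)$ | $(1+\gamma)\,m\log M$ |
| *Update Time* | $O(\log\frac n\delta)$ | $O_\gamma(\log\frac n\delta)$ |
| *Retrieval Time* | $\epsilon^{-1}\log^{O(1)}\frac n\delta$ | $O_\gamma(n\log\frac n\delta)$ |

*Proof.* Correctness follows from Lemma 2, since the ExpanderSketch copies miss a frequent item with probability at most $\delta/8$. The table has at most $m'+s$ counters. The term $s$, the hash functions and the Fast-AMS structure account for $O_\gamma(\epsilon m)$ words.

For the first column, take $\gamma=\frac1{10}$. The copies add $O(\epsilon^{-1}L_n)=O(m)$ words. For the second column, let $\epsilon$ be small in terms of $\gamma$. Then $c/L\le\gamma$ and $M\ge1/\epsilon$ is large, so the space is $(1+O(\gamma))m\log M$, and we rescale $\gamma$. An update touches one counter per row, and filtering a candidate takes time $O(s)$. ∎

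## 4 Algorithm Countsketch Coded

Listing candidates with an ExpanderSketch over $[1,n]$ costs a constant multiple of $m_1$, which spoils the leading constant. We now avoid this cost when

$$\epsilon\le\gamma_0\qquad\text{and}\qquad\log\frac1{\phi\delta}\le\gamma_0\log n, \tag{3}$$

where $\gamma_0>0$ is sufficiently small in terms of $\gamma$. These conditions force $n$ to be large and $m\le n$.

The idea is to run the ExpanderSketch only on short fingerprints. The full name of an item is then read from the same counters that are used to verify it. Codes have been used to identify items in [12, 17], and our decoder follows Forney's concatenation scheme [10]. Here the redundancy has to be a vanishing fraction of the space.

*Parameters.* Keep $c,m',\hat F$ and $z$ from Section 3. Take $\varrho$ from Section 2.2 and let $p=4^{-1/\varrho}$. Choose a constant $Q=2^q$ so large that the test

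$$\text{C}=\mathrm{Test}\Big(\gamma\sqrt\epsilon,\ (1-2\gamma)\sqrt\epsilon,\ \ln\frac{4eQ}p,\ \ln\frac{2e}p\Big)$$

has $\Gamma\le2(1+\gamma)\ln Q$. Let $\mathrm{enc}:[1,n]\to[1,Q]^R$ be the code of Section 2.2, and put

$$k=\lceil 8\ln Q/\gamma\rceil,\qquad s=Rk,\qquad b=\lceil m'/s\rceil .$$

Let $U$ be the least power of two that is at least $48(R+1)/(\gamma^4\phi^2\delta)$. Choose a pairwise independent fingerprint function $\pi:[1,n]\to[1,U]$ and, independently, four-wise independent signs $\chi(x)$.

*Data structure.* Besides Fast-AMS, we keep three independent parts. The record $(pos,x,\Delta)$ is processed as follows.

1. An ExpanderSketch over $[1,U]$ receives the update $\chi(x)\Delta$ to the key $\pi(x)$.
2. The main table has $R$ blocks, each a CountSketch with $k$ rows of $b$ counters. Block $r$ receives the update $\chi(x)\Delta$ to the key $(\pi(x),\mathrm{enc}(x)_r)$.
3. A small CountSketch with $O(L)$ rows of $O(1/\epsilon)$ counters receives the record unchanged.

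*Retrieval.* For each fingerprint $u$ listed by the ExpanderSketch, the following procedure gives at most one candidate.

```
procedure Retrieve(u)
  for r := 1 to R
    a[r] := the first a in [1,Q] such that test C accepts, for some sign,
            the k samples of key (u,a) in block r   (1 if there is none)
  return the item decoded from a[1], ..., a[R], if any
```

A candidate $x$ is discarded if the median estimate of $z_x$ from the small CountSketch is below $\sqrt\epsilon/2$ in absolute value. A remaining candidate is returned if test B accepts, for some sign, the $s$ samples of its keys $(\pi(x),\mathrm{enc}(x)_r)$, $r\in[1,R]$.

### 4.1 Analysis

Condition on an accurate $\hat F$. Let $z^0$ be the vector summarized by the ExpanderSketch and $z^r$ the vector summarized by block $r$, each divided by $\hat F$.

**Lemma 3.** *With probability at least $1-\delta/8$, the following hold for all $r\in[0,R]$.*

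*(a) $\|z^r\|^2\le1+\gamma$.*

*(b) For every large item $i$, the items other than $i$ together contribute at most $\gamma g$, in absolute value, to each coordinate of $z^r$ with fingerprint $\pi(i)$.*

*Proof.* For fixed $\pi$, the variable $\|z^r\|^2$ has mean $\|z\|^2\le1$ and variance $2\sum z_x^2z_{x'}^2$, where the sum is over ordered pairs $x\neq x'$ with the same key. The average of this variance over $\pi$ is at most $2/U$. So (a) fails for a given $r$ with probability at most $2/(\gamma^2U)$.

For given $i$ and $r$, the squares of the contributions in (b) have total expectation at most $1/U$. So (b) fails for this pair with probability at most $1/(\gamma^2g^2U)$. There are at most $1/(\gamma^2\epsilon)$ large items, and $\epsilon g^2\ge\phi^2/4$. The total failure probability is at most $6(R+1)/(\gamma^4\phi^2U)\le\delta/8$. ∎

**Lemma 4.** *Fix $\pi$ and $\chi$ satisfying Lemma 3. With probability at least $1-\delta/4$, every frequent item is a candidate.*

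*Proof.* For frequent $i$, (1) and Lemma 3 give $(z^0_{\pi(i)})^2\ge(1-2\gamma)^2\epsilon\ge\frac\epsilon2\|z^0\|^2$. The ExpanderSketch therefore lists all these fingerprints, except with probability $1/U\le\delta/8$.

Test C satisfies (2). Indeed $k\ge\Gamma/\gamma$ and $D=(1-3\gamma)\sqrt\epsilon$. Moreover $m\ge\frac{2\ln n}\epsilon\ge\frac{2R\ln Q}{(1+\gamma)\epsilon}$, so

$$kb\ge\frac{m'}R\ge\frac{(1+\gamma)\cdot2(1+\gamma)\ln Q}{(1-\gamma)D^2}.$$

Fix a frequent $i$ and a block $r$. All samples have variance at most $(1+\gamma)/b$. Those of the key $(\pi(i),\mathrm{enc}(i)_r)$ have mean at least $(1-2\gamma)\sqrt\epsilon$ in absolute value. Those of every other key $(\pi(i),a)$ have mean at most $\gamma\sqrt\epsilon$ in absolute value. By Lemma 1, the procedure picks the wrong symbol with probability at most $\frac p2+2Q\cdot\frac p{4Q}=p$.

The blocks are independent. So more than $\varrho R$ symbols are wrong with probability at most

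$$2^Rp^{\varrho R}=2^{-R}\le n^{-1/q}\le\epsilon\delta/8,$$

where the last step uses (3). A union bound over the frequent items completes the proof. ∎

**Theorem 2.** *For every $\gamma>0$ there is $\gamma_0>0$ such that, under (3), the algorithm* Countsketch Coded *solves $\mathrm{ApproxFreq}_2(\epsilon,\phi)$ with probability $1-\delta$ with the following characteristics.*

$$\begin{aligned}\textit{Space}\quad&(1+\gamma)\,m\log M\\ \textit{Update Time}\quad&O_\gamma(\log n)\\ \textit{Retrieval Time}\quad&O_\gamma\Big(\frac1\epsilon\Big(\log n+\log^{O(1)}\frac1{\phi\delta}\Big)\Big).\end{aligned}$$

*Proof.* The $O(1/\epsilon)$ candidates are independent of the small CountSketch. By Chebyshev's and Chernoff's bounds, it estimates all their values $z_x$ to within $\sqrt\epsilon/4$, except with probability $\delta/8$. Then every frequent candidate remains, and every remaining candidate is large.

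Test B satisfies (2), because $s\ge8\ln n/\gamma\ge8(L+c)/\gamma$ and $sb\ge m'$. By Lemma 3, the $s$ samples of a large item $x$ have means within $\gamma g$ of $\chi(x)z_x$. By (1) and Lemma 1, test B accepts all frequent items and rejects all large forbidden items, except with probability $3e^{1-c}\delta/\gamma^2\le\delta/8$. This union bound is over a fixed set of items, so it does not matter that the candidates depend on the main table. Adding the errors of $\hat F$ and of Lemmas 3 and 4 gives a total below $\delta$.

The main table has at most $m'+s=(1+O(\gamma))m$ counters. For small $\gamma_0$, (3) gives $L+\log U\le\gamma\log n$. Hence parts 1 and 3 take $O(\gamma m)$ words. The hash functions, the code and Fast-AMS take $O_\gamma(\epsilon m)$ words. Rescaling $\gamma$ gives the space bound.

An update encodes $x$ and touches $O_\gamma(\log n)$ rows. Retrieval queries the ExpanderSketch, with $\log U=O_\gamma(\log\frac1{\phi\delta}+\log\log n)$, and then spends $O(Qs+\log n)=O_\gamma(\log n)$ time on each fingerprint. ∎

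## 5 Lower bounds

In this section, we fix an algorithm with at most $2^S$ states and denote all its random bits by $\rho$. Its transitions are extended arbitrarily to streams that violate the bound $M$. We use its correctness only on streams with at most $M$ records and $\sum|\Delta|\le M$.

The main construction inserts many large Gaussian vectors and then cancels them, leaving noise at a random scale and a few planted items. At a typical scale, the state carries Fisher information at most about $S/\log M$. A change in one planted frequency can be spread thinly over all the insertions. This local quantity therefore controls the likelihood ratio, even for events of exponentially small probability.

### 5.1 The hard streams

Fix $0<\gamma\le\frac1{16}$, let $C$ be sufficiently large in terms of $\gamma$, and assume $\delta\le1/C$ and $n\ge Cm$. We treat two cases together. Only the items in $[1,P]$ are used. Let $N_1=\lceil\gamma/\epsilon\rceil$, and define the other parameters by the table.

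| | $P$ | $G$ | $N_0$ | $a_0/\sqrt{1+a_0^2}$ | $a_1/\sqrt{1+a_1^2}$ |
|---|---|---|---|---|---|
| Case 1 | $n$ | $\sqrt\epsilon$ | $\lfloor n/2\rfloor$ | $0$ | $\sqrt\epsilon+\gamma G$ |
| Case 2 | $\lceil Cm_2\rceil$ | $g$ | $N_1$ | $\sqrt{\epsilon-\phi}-\gamma G$ | $\sqrt\epsilon+\gamma G$ |

The derivative of $x/\sqrt{1-x^2}$ is $(1-x^2)^{-3/2}$, and $(\sqrt\epsilon+\gamma G)^2\le2\epsilon$. Hence

$$0\le a_0<a_1\le2\sqrt\epsilon\le1,\qquad a_1-a_0\le(1+2\gamma)(1-2\epsilon)^{-3/2}G. \tag{4}$$

Choose uniformly at random an item $i$ and sets $K_0,K_1$ of sizes $N_0-1$ and $N_1-1$, all disjoint and within $[1,P]$. For $a\in[a_0,a_1]$, put

$$v=a_0\mathbf 1_{K_0}+a_1\mathbf 1_{K_1}+a\,e_i,\qquad \nu^2=1-|K_0|a_0^2-|K_1|a_1^2\ \in[1-8\gamma,1].$$

Assume $M>P^{11}$, and let

$$T=P^4,\quad\sigma_0=P^4,\quad\sigma_1=M/P^7,\quad A=\sigma_1\sqrt P,\quad d=\frac{S+1}{\log(M/P^{11})}.$$

Choose $\sigma$ with $\ln\sigma$ uniform on $[\ln\sigma_0,\ln\sigma_1]$. For $t\in[1,T]$, independently draw $X_t\sim N(0,A^2I_P)$ and $Z_t\sim N(0,I_P)$, and let $Y_t=X_t-\sigma Z_t$.

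The stream consists of $T+1$ segments of $P$ records each. Segment $t\le T$ adds the vector $\lfloor X_t\rfloor$, rounded coordinatewise, and leaves the algorithm in state $W_t$. The last segment adds

$$\Big\lfloor\frac{\sigma\sqrt{TP}}\nu\,v-\sum_{t=1}^TY_t\Big\rfloor .$$

We write $\Pr_a$ and $\mathsf E_a$ to show the dependence on $a$.

### 5.2 Analysis

Call $K_0\cup K_1\cup\{i\}$ the *planted* items.

**Lemma 5.** *For every $a\in[a_0,a_1]$, with probability at least $1-2\delta$ the algorithm returns every planted $j$ with $v_j=a_1$ and no planted $j$ with $v_j=a_0$.*

*Proof.* Let $\bar f=\nu f/(\sigma\sqrt{TP})$. Then $\bar f=v+\nu Z/\sqrt P+e$, where $Z=T^{-1/2}\sum_tZ_t$ is standard Gaussian. The rounding error satisfies $\|e\|\le(T+1)/(\sigma_0\sqrt T)\le2/P^2$.

Put $w=\sqrt{1+a^2}$. The norm of $v+\nu Z/\sqrt P$ has second moment $w^2$ and is a $P^{-1/2}$-Lipschitz function of $Z$. Its mean is therefore within $P^{-1/2}$ of $w$. In both cases $G^2P\ge C\ln\frac{N_0+N_1}\delta$. By Gaussian concentration, each of the $N_0+N_1$ inequalities

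$$\big|\,\|\bar f\|-w\,\big|\le\frac{\gamma G}4,\qquad|\bar f_j-v_j|\le\frac{\gamma G}4\quad(j\text{ planted})$$

fails with probability at most $2e^{-\gamma^2G^2P/128}$. So they all hold with probability $1-\delta/2$.

We have $a_1/w\ge\sqrt\epsilon+\gamma G$ and $a_0/w\le\sqrt{\epsilon-\phi}-\gamma G$. Under the displayed inequalities, planted items of value $a_1$ are thus frequent, and those of value $a_0$ are forbidden.

Finally, except with probability $4TPe^{-P^2/2}\le\delta/2$, all coordinates of $X_t/A$ and $Z_t$ are at most $P$ in absolute value. In that case $\sum|\Delta|=O(TP^2A)=O(M/\sqrt P)$, which is at most $M$. The algorithm errs on such a stream with probability at most $\delta$. ∎

**Lemma 6.** *Let $X\sim N(0,A^2I_P)$ and $Z\sim N(0,I_P)$ be independent. Let $W$ be a function of $X$ with at most $2^S$ values, and let $Y^\sigma=X-\sigma Z$. Then*

$$\int_{\sigma_0}^{\sigma_1}\mathsf E\big\|\mathsf E[Z\mid Y^\sigma,W]\big\|^2\,\frac{d\sigma}\sigma\le(S+1)\ln2 .$$

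*Proof.* Given $W$, the density of $Y^\sigma$ is a Gaussian convolution, and the gradient of its logarithm is $\mathsf E[Z\mid Y^\sigma,W]/\sigma$. De Bruijn's identity [7] states that the derivative of differential entropy $h$ with respect to $\sigma^2$ is half the expected squared norm of this gradient. The integral therefore equals $h(Y^{\sigma_1}\mid W)-h(Y^{\sigma_0}\mid W)$, in nats. This is at most

$$h(Y^{\sigma_1})-h(Y^{\sigma_0})+S\ln2\le\frac P2\ln\Big(1+\frac{\sigma_1^2}{A^2}\Big)+S\ln2\le\frac12+S\ln2 .\qquad∎$$

Let $\mathcal F_t$ be generated by $\rho,\sigma,K_0,K_1,i$ and the pairs $(Y_r,W_r)$ with $r\le t$. For fixed $a$, the output is $\mathcal F_T$-measurable. Define

$$\mu_t=\mathsf E[Z_{t,i}\mid\mathcal F_t],\qquad\bar\mu=\frac1{\sqrt T}\sum_t\mu_t,\qquad V=\frac1T\sum_t\mathsf E[\mu_t^2\mid\mathcal F_{t-1}].$$

The pair $(X_t,Z_t)$ is independent of $\mathcal F_{t-1}$, so the $\mu_t$ are martingale differences. The map $X_t\mapsto W_t$ is determined by $t$, $\rho$ and $W_{t-1}$, which are independent of $(\sigma,i)$. Applying Lemma 6 to this map and averaging over $\sigma$ and $i$ gives

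$$\mathsf E[V]\le d/P. \tag{5}$$

**Lemma 7.** *Let $a,a'\in[a_0,a_1]$ and $\theta=(a'-a)\sqrt P/\nu$. There is a random variable $\Lambda$ such that, for every event $\mathcal E$ determined by $K_0,K_1,i$ and the output,*

$$\Pr\nolimits_{a'}\{\mathcal E\}=\mathsf E_a\big[\mathbf 1_{\mathcal E}\,e^\Lambda\big],\qquad\text{and}\qquad\mathsf E\Big|\Lambda-\theta\bar\mu+\frac{\theta^2V}2\Big|=O(P^{-1/2}).$$

*Proof.* Let $\eta=\theta/\sqrt T$. The stream for $a'$ is exactly the stream for $a$ with each $Z_t$ replaced by $Z_t+\eta e_i$. This shift multiplies the density of $(X_t,Z_t)$ by $e^{\eta Z_{t,i}-\eta^2/2}$ and keeps these pairs independent. It therefore multiplies the conditional law of $(Y_t,W_t)$, given $\mathcal F_{t-1}$, by

$$R_t=\mathsf E\big[e^{\eta Z_{t,i}-\eta^2/2}\mid\mathcal F_t\big].$$

By the chain rule, the first claim holds with $\Lambda=\sum_t\ln R_t$.

We have $|\theta|\le\sqrt{2P}$, and so $|\eta|\le1$. Write $R_t-1=\eta\mu_t+r_t$. The $r_t$ are martingale differences. The conditional Jensen inequality bounds the following $L^p$ norms by Gaussian moments:

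$$\|r_t\|_{L^2}=O(\eta^2),\quad\|R_t-1\|_{L^6}=O(|\eta|),\quad\|R_t^{-3}\|_{L^2}=O(1),\quad\|\mu_t\|_{L^4}=O(1).$$

For $x>0$, Taylor's theorem gives $|\ln x-(x-1)+\frac12(x-1)^2|\le|x-1|^3(1+x^{-3})$. By the Cauchy–Schwarz inequality,

$$\mathsf E\Big|\ln R_t-\eta\mu_t-r_t+\frac{\eta^2\mu_t^2}2\Big|=O(|\eta|^3).$$

Martingale differences are orthogonal. Hence $\sum_tr_t$ and $\eta^2\sum_t(\mu_t^2-\mathsf E[\mu_t^2\mid\mathcal F_{t-1}])$ both have $L^2$ norm $O(\sqrt T\eta^2)$. Summing over $t$, the total error is

$$O(T|\eta|^3+\sqrt T\eta^2)=O\big((|\theta|^3+\theta^2)/P^2\big)=O(P^{-1/2}).\qquad∎$$

**Theorem 3.** *For every $\gamma>0$ there is $C$ such that, if $\delta\le1/C$ and $n\ge Cm$, then every one-pass algorithm for $\mathrm{ApproxFreq}_2(\epsilon,\phi)$ with $S$ bits of space satisfies*

$$S+1\ge(1-\gamma)(1-2\epsilon)^3\max\Big\{m_1\log\frac M{n^{11}},\ m_2\log\frac M{\lceil Cm_2\rceil^{11}}\Big\}.$$

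*Proof.* Consider either case. If $M\le P^{11}$, there is nothing to prove. Let $\mathcal E_1$ be the event that all of $K_1$ is returned but $i$ is not. Let $\mathcal E_0$ be the event that $i$ is returned but no item of $K_0$ is.

When $a=a_1$, the stream depends on $K_1$ and $i$ only through $K_1\cup\{i\}$. Given this set and the output, $i$ is uniform in the set. The event $\mathcal E_1$ requires that exactly one item of the set is missed, and that this item is $i$. The same reasoning applies to $K_0\cup\{i\}$ when $a=a_0$. By Lemma 5,

$$\Pr\nolimits_{a_j}\{\mathcal E_j\}\le\frac{2\delta}{N_j}\quad(j=0,1),\qquad\Pr\nolimits_a\{\mathcal E_0\cup\mathcal E_1\}\ge1-2\delta\quad\text{for all }a\in[a_0,a_1]. \tag{6}$$

Fix $a$. Let $\bar V=\frac d{(1-\gamma)P}$ and $c_1=2/\sqrt\gamma$. By (5), $\Pr\{V\le\bar V\}\ge\gamma$.

Stop the martingale defining $\bar\mu$ just before the partial sums of $V$ exceed $\bar V$. This is a stopping time, because those sums are predictable. The stopped martingale has second moment at most $\bar V$, and it equals $\bar\mu$ when $V\le\bar V$. Therefore

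$$\Pr\{V\le\bar V\text{ and }|\bar\mu|>c_1\sqrt{\bar V}\}\le\gamma/4 .$$

Apply Lemma 7 with $a'=a_j$ to obtain $\theta_j$ and $\Lambda_j$. As $P\ge C$ is large, each of the two error terms exceeds 1 with probability at most $\gamma/8$. Put

$$x_j=|\theta_j|\sqrt{\bar V}=\frac{|a_j-a|}\nu\sqrt{\frac d{1-\gamma}} .$$

With probability at least $\gamma/2$, both $\Lambda_j$ satisfy $\Lambda_j\ge-x_j^2/2-c_1x_j-1$. Since $2\delta\le\gamma/4$, (6) shows that for some $j$ this event meets $\mathcal E_j$ in $\Pr_a$-probability at least $\gamma/8$. For this $j$, Lemma 7 and (6) give

$$\frac{2\delta}{N_j}\ge\frac\gamma{8e}\,e^{-(x_j+c_1)^2/2},$$

and hence

$$x_j\ge b_j:=\sqrt{2\ln\frac{N_j}\delta}-c_1-\sqrt{2\ln\frac{16e}\gamma}.$$

For large $C$ we have $b_1\ge(1-\gamma)\sqrt{2L}$. Likewise $b_0\ge(1-\gamma)\sqrt{2L_n}$ in Case 1, and $b_0\ge(1-\gamma)\sqrt{2L}$ in Case 2.

Now choose $a$ so that $x_0/x_1=b_0/b_1$. One of the inequalities $x_j\ge b_j$ holds, so both do. Adding them and using (4),

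$$d\ge\frac{(1-\gamma)\nu^2(b_0+b_1)^2}{(a_1-a_0)^2}\ge(1-O(\gamma))(1-2\epsilon)^3\,\frac{(b_0+b_1)^2}{G^2}.$$

The last fraction is at least $(1-\gamma)^2m_1$ in Case 1, and at least $(1-\gamma)^2m_2$ in Case 2. Rescaling $\gamma$ proves the theorem. ∎

The first term of Theorem 3 loses a constant factor when $M$ is polynomial in $n$. For that range we use the geometric weights of [9, 15], with the ratio tuned to preserve the constant.

**Lemma 8.** *Let $0<\gamma\le\frac12$, $\lambda=(1-(1+\gamma)^2\epsilon)^{-1/2}$ and $J=\lfloor\ln(\gamma\epsilon M/8)/\ln\lambda\rfloor$. If $1\le J\le n$, then*

$$S\ge J\big((1-\delta)\log\lfloor n/J\rfloor-1\big).$$

*Proof.* Take $J$ disjoint intervals of $\lfloor n/J\rfloor$ items, and choose $I_j$ uniformly and independently from the $j$th. Insert $I_j$ with weight $w_j=\lceil\lambda^j/\gamma\rceil$ for each $j$, and let $W$ be the resulting state. We have

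$$\sum_{l\le j}w_l^2\le\frac{(1+\gamma)^2\lambda^{2j}}{\gamma^2(1-\lambda^{-2})}\le\frac{w_j^2}\epsilon,\qquad 2\sum_{l\le J}w_l\le\frac{8\lambda^J}{\gamma\epsilon}\le M .$$

After $I_{j+1},\dots,I_J$ are deleted, $I_j$ is frequent and the rest of its interval is forbidden. So $W$, $\rho$ and $I_{j+1},\dots,I_J$ determine $I_j$ with probability $1-\delta$. By Fano's inequality, the mutual information between $W$ and $I_j$, given $\rho,I_{j+1},\dots,I_J$, is at least $(1-\delta)\log\lfloor n/J\rfloor-1$. By the chain rule, these $J$ terms sum to at most $S$. ∎

## 6 Comparison of the bounds

We now combine the algorithms with the lower bounds.

**Theorem 4.** *Let $\epsilon\le\frac14$, $\phi\le\frac\epsilon2$, $\delta\le\frac13$ and $M\ge n$.*

*(a) There is an absolute constant $C_0$ such that $S^*=\Theta(m\log M)$ whenever $n\ge C_0m$ and $M\ge n^{12}$.*

*(b) If $\epsilon,\delta\to0$, $m=o(n)$ and $\log n=o(\log M)$, then $S^*=(1+o(1))\,m\log M$.*

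*(c) If $\epsilon,\delta\to0$ and $\log\frac1{\phi\delta}=o(\log n)$, then*

$$S^*=(1+o(1))\,m\log M=(1+o(1))\max\Big\{\frac{2\ln n}\epsilon,\ \frac{32\epsilon}{\phi^2}\ln\frac1{\epsilon\delta}\Big\}\log M .$$

*In case (c),* Countsketch Coded *comes within any fixed factor $1+\gamma$ of $S^*$, with the update and retrieval times of Theorem 2.*

*Proof.* The upper bounds are Theorems 1 and 2.

For (a), apply Theorem 3 with $\gamma=\frac12$. Both logarithms there are at least $\frac1{12}\log M$. If $\delta>1/C$, first run a constant number of independent copies and return the items reported by a majority. This reduces the failure probability to $1/C$, and changes $S$ and $m$ by constant factors only.

Part (b) follows directly from Theorem 3.

In (c), we have $m=n^{o(1)}$ and $m_1=(2+o(1))\epsilon^{-1}\ln n$. Since $M\ge n$, Theorem 3 gives $S^*\ge(1-o(1))m_2\log M$. If $\log M\ge\log^2n$, it also gives $S^*\ge(1-o(1))m_1\log M$. Otherwise, apply Lemma 8 with fixed $\gamma$. Here

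$$J=(1+o(1))\frac{2\ln M}{(1+\gamma)^2\epsilon}=n^{o(1)},\qquad\text{so}\qquad S^*\ge(1-o(1))\frac{2\ln M\log n}{(1+\gamma)^2\epsilon}.$$

Since $\ln M\log n=\ln n\log M$ and $\gamma$ is arbitrary, again $S^*\ge(1-o(1))m_1\log M$.

It remains to check the explicit formula. We always have $m_2=\Theta(\epsilon L/\phi^2)$. As $L=o(\log n)$, this term affects the maximum only if $\phi/\epsilon\to0$. In that case $g=(1+o(1))\phi/(2\sqrt\epsilon)$, and so $m_2=(32+o(1))\epsilon L/\phi^2$. ∎

Part (a) shows that the space bound in Theorem 1 of [11] cannot hold for all $\phi<\epsilon$. For $\epsilon=\frac14$, $\delta=\frac13$, $\phi=n^{-1/3}$ and $M=n^{12}$, that bound is $n^{1/3}\log^{O(1)}n$, whereas $S^*=\Theta(n^{2/3}\log n)$. The analysis there estimates frequencies to within about $\sqrt{\phi F_2}$, but the two thresholds are only $g\sqrt{F_2}$ apart.

For $\phi=\Theta(\epsilon)$, in the range of part (c), the bound of [11] is $O(\epsilon^{-1}\log n\,\log\frac1{\epsilon\delta}\,\log\log n)$ counters and that of [17] is $O(\epsilon^{-1}\log n)$ words. The true requirement is the equivalent of $(2+o(1))\epsilon^{-1}\ln n$ counters. It stays at this value as the gap shrinks, until $\phi$ reaches $4\epsilon\sqrt{L/\ln n}$.

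## 7 Conclusions

We have determined the order of the space needed for $F_2$-based frequent items over general streams, and its leading constant for small $\epsilon$ and $\delta$, in the ranges of Theorem 4. Two questions remain open when $\log\frac1{\phi\delta}=\Omega(\log n)$. We do not know the leading constant for polynomially bounded $M$. We also do not know whether, in this range, the scan in Theorem 1 can always be removed without losing a constant factor in space. The constants hidden in $O_\gamma(\cdot)$ are large, and we have not evaluated the algorithms experimentally.

## References

1. L. P. Barnes, Y. Han and A. Özgür. "Lower bounds for learning distributions under communication constraints via Fisher information". *J. Mach. Learn. Res.*, 21, 2020.
2. A. Bhattacharyya, P. Dey and D. P. Woodruff. "An optimal algorithm for $\ell_1$-heavy hitters in insertion streams and related problems". In *Proc. PODS*, 2016.
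3. C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. "Variable selection with Hamming loss". *Ann. Statist.*, 46(5), 2018.
4. O. Catoni. "Challenging the empirical mean and empirical variance: a deviation study". *Ann. Inst. H. Poincaré Probab. Statist.*, 48(4), 2012.
5. M. Charikar, K. Chen and M. Farach-Colton. "Finding frequent items in data streams". In *Proc. ICALP*, 2002.
6. G. Cormode and S. Muthukrishnan. "What's new: finding significant differences in network data streams". In *Proc. IEEE INFOCOM*, 2004.
7. A. Dembo, T. M. Cover and J. A. Thomas. "Information theoretic inequalities". *IEEE Trans. Inf. Theory*, 37(6), 1991.
8. B. Delyon. "Exponential inequalities for sums of weakly dependent variables". *Electron. J. Probab.*, 14, 2009.
9. K. Do Ba, P. Indyk, E. Price and D. P. Woodruff. "Lower bounds for sparse recovery". In *Proc. SODA*, 2010.
10. G. D. Forney. *Concatenated Codes*. MIT Press, 1966.
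11. S. Ganguly, A. N. Singh and S. Shankar. "Finding frequent items over general update streams". In *Proc. SSDBM*, 2008.
12. A. C. Gilbert, Y. Li, E. Porat and M. J. Strauss. "Approximate sparse recovery: optimizing time and measurements". In *Proc. STOC*, 2010.
13. V. Guruswami and P. Indyk. "Linear-time encodable/decodable codes with near-optimal rate". *IEEE Trans. Inf. Theory*, 51(10), 2005.
14. C. Jiang, Y. Liu and H. Yu. "Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams". Preprint, 2026.
15. H. Jowhari, M. Sağlam and G. Tardos. "Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems". In *Proc. PODS*, 2011.
16. A. Kamath, E. Price and D. P. Woodruff. "A simple proof of a new set disjointness with applications to data streams". In *Proc. CCC*, 2021.
17. K. G. Larsen, J. Nelson, H. L. Nguyen and M. Thorup. "Heavy hitters via cluster-preserving clustering". In *Proc. FOCS*, 2016.
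18. Y. Li, H. L. Nguyen and D. P. Woodruff. "Turnstile streaming algorithms might as well be linear sketches". In *Proc. STOC*, 2014.
19. T. Nishiyama. "A tight lower bound for the Hellinger distance with given means and variances". Preprint, 2020.
20. E. Price and D. P. Woodruff. "$(1+\epsilon)$-approximate sparse recovery". In *Proc. FOCS*, 2011.
21. M. Thorup and Y. Zhang. "Tabulation based 4-universal hashing with applications to second moment estimation". In *Proc. SODA*, 2004.
22. Z. Wu, Z. Wang and M. Deng. "The cost of working memory in streaming mean estimation". arXiv:2610.39540, 2026.
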